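# A SHORT PROOF THAT SOFTMAX TRANSFORMERS ARE DOUBLY EXPONENTIALLY SUCCINCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Anonymous (2026) that fixed-precision softmax transformers are doubly exponentially more succinct than finite automata. Our transformers read binary words and have three layers, width three, one causally masked head per layer, no positional encodings, and precision $O(n)$. They check that no sliding window contains more ones than zeros. Minimal NFAs and DFAs for this task have $2^{\Theta(2^n)}$ states, while accepted words have singly exponential length. The description length falls from $O(n^3)$ to $O(n)$, which is optimal up to a constant factor. The same weights work under downward rounding and round-to-nearest, with softmax or average-hard attention. The method also recognizes the language of the original proof, in four layers instead of 29.

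## 1 INTRODUCTION

What does a softmax transformer need in order to be doubly exponentially smaller than every equivalent automaton? We show that it is enough to count the ones in a sliding window.

Bergsträßer et al. (2026) proved such a gap for unique-hard attention. Anonymous (2026, Theorems 4 and 8) established it for fixed-precision softmax attention, using single-head causal transformers over a fixed alphabet without positional encodings. Those transformers have constant depth, width and precision $O(n)$, and description length $O(n^3)$. They accept only words of length $\Theta(n2^n)$, and their minimal NFAs and DFAs have $2^{\Theta(2^n)}$ states. That proof, the only one we know, parses key–value records in ten attention stages. It uses threshold counters, capped addresses, and validity gates to control the computation on inputs of every length, and then compiles the stages into 29 layers.

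**A simpler witness.** We prove the same separation with three layers of width three, whose weights we write down directly (Theorems 4 and 8). No parser or compilation step is needed. Every resource bound above is met or improved, and the accepted words can be given exactly the original length. In terms of the description length $S$, the state lower bound rises from $2^{2^{\Omega(S^{1/3})}}$ to $2^{2^{\Omega(S)}}$. The proof uses no external result.

**The original witness.** The three-layer network uses the model's rule that numbers out of range are clipped. In Section 6, which is not needed for the separation, we also recognize the language of Anonymous (2026) in four layers, with no clipping on inputs of the correct length (Theorem 9). This recovers their two theorems for their own language.

**Proof strategy.** Uniform attention gives position $i$ a number proportional to $1/(i+1)$. A bilinear form in two such numbers is very positive when the positions are close and very negative otherwise. After clipping, it yields uniform attention over a sliding window. The same number tells the last position whether the input has the required length $N$. We therefore never have to analyze the window head on inputs of any other length.

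## 2 PRELIMINARIES

Let $[m]:=\{1,\dots,m\}$, let $\mathbb 1\{P\}$ be the indicator of $P$, and let $\mathrm{ReLU}(t):=\max\{0,t\}$. Logarithms are binary.

### 2.1 Language representations

The least numbers of states of an NFA and a DFA for $L$ are $\mathrm{nfa}(L)$ and $\mathrm{dfa}(L)$. They bound the size of any such automaton from below. The description length $|T|$ of a transformer of precision $p$ charges $p$ bits for every weight, bias, and embedding entry, zero or not, plus the dimensions and precision parameters in binary.

**Definition 1** (Succinctness; Bergsträßer et al., 2026). A class $\mathcal C$ of representations is *doubly exponentially more succinct* than a class $\mathcal D$ if, for some $c>0$ and some $T_n\in\mathcal C$ with $|T_n|\to\infty$, each member of $\mathcal D$ equivalent to $T_n$ has size $2^{2^{\Omega(|T_n|^c)}}$.

### 2.2 Fixed-precision softmax transformers

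We use the model of Anonymous (2026, Section 2.2) without change.

**Numerical representation.** Given $p>s\ge1$, put $Q:=2^s$, $\delta:=1/Q$, and $A:=2^{p-s-1}$. The *grid* consists of the multiples of $\delta$ in $[-A,A-\delta]$, and all weights lie on it. The quantizer $\mathrm{round}$ *clips* a number beyond an endpoint to that endpoint. Within the range it rounds either downward or to a nearest grid point, with any fixed tie rule. None of these choices depends on the input.

**Attention and layers.** The input $a_1a_2\cdots$ is preceded by a marker BOS at position $0$. The state $\mathbf h_i$ starts as an embedding of the symbol at $i$, with no positional encoding. A layer computes $\mathbf q_i,\mathbf k_i,\mathbf v_i$ as affine functions of $\mathbf h_i$. For $0\le j\le i$ it sets

$$S_{ij}:=\mathrm{round}\langle\mathbf q_i,\mathbf k_j\rangle,\qquad U_{ij}:=\mathrm{round}(e^{S_{ij}}),\qquad \alpha_{ij}:=\mathrm{round}\Big(U_{ij}\Big/\sum_{t=0}^iU_{it}\Big).$$

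The *context* is $\mathbf c_i:=\mathrm{round}\big(\sum_{j=0}^i\alpha_{ij}\mathbf v_j\big)$, or zero if the denominator vanishes. The next state is $f(\mathbf h_i+\mathbf c_i)$, where the feed-forward map $f$ has the form affine–ReLU–affine. Sums are exact, and each affine map rounds its output once. A word is accepted if a designated coordinate of the final state at its last position is positive. The *width* is the largest dimension of a state, query, key, value, or feed-forward hidden layer.

In the *average-hard* variant, the $m$ positions $j\le i$ that maximize $S_{ij}$ each receive $\alpha_{ij}:=\mathrm{round}(1/m)$, and the others receive zero.

## 3 SLIDING WINDOWS

Fix integers $M\ge1$ and $N\ge4M$. For $a_1\cdots a_N\in\{0,1\}^N$, put $a_0:=0$. The *window* at position $i$ and its *excess* are

$$I_i:=\{j:0\le j\le i,\ i-j<2M\},\qquad D_i:=\sum_{j\in I_i}(2a_j-1).$$

Thus $D_i$ is the number of ones in the window minus the number of zeros.

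**Definition 2** (Window language). The language $W_{M,N}$ consists of the binary words of length $N$ with $D_i\le0$ for all $0\le i\le N$.

**Example** ($M=2$, $N=8$). Let $u:=0110$ and $v:=1010$. In $uu$ every full window has two ones, and the shorter windows spell $0$, $00$, and $001$. So $uu\in W_{2,8}$. In $uv=0\,\underline{1101}\,010$ the underlined window has three ones, so $uv\notin W_{2,8}$.

**Proposition 3.** $\;2^M\le\mathrm{nfa}(W_{M,N})\le\mathrm{dfa}(W_{M,N})\le(N+1)4^M+1$.

*Proof.* Let $z:=0^{N-4M}$ and $u\in\{01,10\}^M$. Each window of $uuz$ spells one of the following: a zero followed by a prefix of $u$, a cyclic shift of $u$, or a possibly empty suffix of $u$ padded with zeros to length $2M$. None has positive excess, so $uuz\in W_{M,N}$. Given an NFA for the language, choose an accepting run on each $uuz$ and note its state after the first $u$.

Suppose that distinct $u,v\in\{01,10\}^M$ give the same state. Then the NFA accepts both $uvz$ and $vuz$. By symmetry, assume that block $k$ is $01$ in $u$ and $10$ in $v$. In $uvz$, the window from the $1$ in block $k$ of $u$ to the $1$ in block $k$ of $v$ consists of these two ones and $M-1$ whole blocks. Its excess is $2$, a contradiction. Hence the NFA has at least $2^M$ states.

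For the upper bound, a DFA remembers its position and the current window, and has one rejecting sink. ■

## 4 A THREE-LAYER RECOGNIZER

**Theorem 4** (Three-layer recognition). *For all $M\ge1$ and $N\ge4M$, a transformer of depth $3$, width $3$, and precision $12\lceil\log(N+1)\rceil+1$ recognizes $W_{M,N}$. Its weights are computable in time polynomial in $\log N$. The same weights work for either quantizer, with softmax or average-hard attention.*

**How the construction works.** Layer 1 computes the reciprocal position. Layer 2 attends to the window and records a positive *penalty* if the excess is positive. Layer 3 accepts if the length is $N$ and no position has a positive penalty.

Let $K\ge8$ be the least power of two greater than $N$, and take

$$Q:=K^5,\qquad A:=K^7.$$

Thus $s=5\log K$ and $p=12\log K+1$. Lemmas 5 and 6 below also hold for any larger $A$. Define the integers

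$$r_m:=Q\,\mathrm{round}(1/m),\qquad x_i:=r_{i+1}.$$

Under either quantizer,

$$0\le r_m\le Q,\qquad |r_m-Q/m|<1,\qquad\text{and}\quad r_m\ge K^4\ \text{ if } m\le K.\tag{1}$$

**Exact selection.** Say that row $i$ *selects* a nonempty set $P\subseteq\{0,\dots,i\}$ if $S_{ij}$ takes a single nonnegative value on $P$ and is at most $-Q$ for all other $j\le i$.

**Lemma 5.** *If row $i$ selects $P$, then $\alpha_{ij}=\delta r_{|P|}$ on $P$ and $\alpha_{ij}=0$ elsewhere. Hence values $Qg_j$ with $g_j\in\mathbb Z$ give the context $r_{|P|}\sum_{j\in P}g_j$, provided that this integer is in range.*

*Proof.* Outside $P$ we have $U_{ij}=0$, since $e^{-Q}<\delta/2$. On $P$ the $U_{ij}$ are equal and positive, so $\alpha_{ij}=\mathrm{round}(1/|P|)$. Average-hard attention gives the same coefficients because $P$ is the set of maximizers. ■

**The final test.** We treat the last layer first, since it disposes of all inputs of the wrong length.

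**Lemma 6.** *Suppose that, after some layer, one coordinate holds $x_i$ at each position $i$ of every input. Suppose also that, on inputs of length $N$, another coordinate holds an integer penalty $\pi_i\ge0$. Then one further layer, with three hidden units, accepts exactly the words of length $N$ with $\pi_0=\dots=\pi_N=0$.*

*Proof.* Use zero scores, and let the value map keep the penalty coordinate and set the others to zero. Write $z_i$ for the penalty coordinate of $\mathbf h_i+\mathbf c_i$. With the constant $x_N$ as a bias, output

$$\delta-\mathrm{ReLU}(x_i-x_N)-\mathrm{ReLU}(x_N-x_i)-\mathrm{ReLU}(z_i).$$

Every quantity here is a multiple of $\delta$, and rounding preserves the sign of such a number. So the output is positive exactly when $x_i=x_N$ and $z_i\le0$.

If $i\ne N$, then $Q/(i+1)$ and $Q/(N+1)$ differ by at least $Q/((N+1)(N+2))>2$, so $x_i\ne x_N$ by (1). All words of other lengths, including the empty word, are therefore rejected. On a word of length $N$, Lemma 5 gives $z_N=\pi_N+\mathrm{round}(\delta x_N\sum_j\pi_j)$. Since $x_N\ge1$, we have $z_N\le0$ exactly when all penalties vanish. ■

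**The window head.** Define

$$\mathbf q_i:=\big((4M-1)x_i-2Q,\ 2x_i\big),\qquad\mathbf k_j:=(x_j,\ Q).\tag{2}$$

The entries are integers of magnitude at most $KQ<A$, so they are computed exactly.

**Lemma 7.** *With the queries and keys (2), each row $i\le N$ selects $I_i$.*

*Proof.* The dot product is $(4M-1)x_ix_j+2Q(x_i-x_j)$. Replacing $x_i$ by $Q/(i+1)$ and $x_j$ by $Q/(j+1)$ turns it into

$$\frac{Q^2}{(i+1)(j+1)}\,\big(4M-1-2(i-j)\big).\tag{3}$$

The second factor is an odd integer, positive exactly when $j\in I_i$. The first factor is at least $Q^2/K^2=K^3Q$.

By (1), the replacement changes $x_ix_j$ by less than $2Q$ and $x_i-x_j$ by less than $2$. The dot product therefore differs from (3) by less than $(8M+2)Q\le2KQ$. Since $K^3Q-2KQ\ge K^2Q=A$, it is at least $A$ on $I_i$ and at most $-A$ elsewhere. Clipping gives $S_{ij}=A-\delta$ on $I_i$ and $S_{ij}=-A$ elsewhere. ■

*Proof of Theorem 4.* Embed the letter $a\in\{0,1\}$ as $(a,0,0)$ and BOS as $(0,0,1)$. The first two layers are as follows, with each map written as a function of its argument $(a,x,y)$.

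| Layer | Query | Key | Value | Feed-forward map |
|---|---|---|---|---|
| 1 | $0$ | $0$ | $(0,\ Qy,\ 0)$ | $\mathrm{ReLU}(a,x,0)$ |
| 2 | $((4M-1)x-2Q,\ 2x)$ | $(x,\ Q)$ | $(0,\ 0,\ Q(2a-1))$ | $\mathrm{ReLU}(a,x,y)$ |

In Layer 1, row $i$ selects $\{0,\dots,i\}$, and only BOS has a nonzero value. By Lemma 5 the state becomes $(a_i,x_i,0)$ on every input.

Layer 2 never changes the first two coordinates. On an input of length $N$, Lemmas 5 and 7 show that its third context coordinate is $r_{|I_i|}D_i$, an integer of magnitude at most $KQ<A$. The state becomes $(a_i,x_i,\pi_i)$, where

$$\pi_i=r_{|I_i|}\,\mathrm{ReLU}(D_i).$$

As $r_{|I_i|}>0$, this penalty vanishes exactly when $D_i\le0$.

Lemma 6 supplies Layer 3, after which the transformer recognizes $W_{M,N}$. Each weight is $\delta$ or an integer of magnitude at most $2Q$, obtained from $M$, $N$, and $K$ by a constant number of arithmetic operations. ■

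## 5 SUCCINCTNESS

Let $T_n$ be the transformer of Theorem 4 for $M:=2^n$ and $N:=(n+3)2^{n+1}$. This is the word length used by Anonymous (2026). The shorter length $N=2^{n+2}$ gives the same size and state bounds.

**Theorem 8** (Automata succinctness). *Fixed-precision softmax transformers of depth $3$ and width $3$ over $\{0,1\}$ are doubly exponentially more succinct than NFAs and DFAs. Specifically, $T_n$ has precision and description length $\Theta(n)$, is constructible in time polynomial in $n$, and accepts only words of length $\Theta(n2^n)$. Its language $L(T_n)$ satisfies*

$$\mathrm{nfa}(L(T_n))=2^{\Theta(2^n)},\qquad\mathrm{dfa}(L(T_n))=2^{\Theta(2^n)}.$$

*This holds for either quantizer, and also for average-hard attention.*

*Proof.* By Theorem 4, $T_n$ recognizes $W_{M,N}$ with a constant number of weights of $\Theta(n)$ bits each. Proposition 3 gives the state bounds. Hence Definition 1 holds with $c=1$. ■

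**Optimality.** Anonymous (2026, Proposition 9) shows that a transformer with $\ell$ layers and state dimension $d$ has a DFA with at most $2^{1+\ell(p+s+1)2^{pd}}$ states. Both $\ell$ and $pd$ are at most the description length $S$, so this bound is $2^{2^{O(S)}}$. With Theorem 8, the worst-case number of states is therefore $2^{2^{\Theta(S)}}$, for NFAs as well as DFAs.

## 6 FUNCTIONAL CONSISTENCY IN FOUR LAYERS

Lemmas 5 and 6 also shorten the proof for the original witness. A *record* is a word in $\{0,1\}^{n+1}@\#$. Its first bit is its value, and the next $n$ bits are its key. Two records *conflict* if their keys agree and their values differ. The language $L_n$ of Anonymous (2026) consists of the concatenations of $2^{n+1}$ records with no conflict. Its words have length $N:=(n+3)2^{n+1}$.

We recall their state bounds. If $u_g$ lists the $2^n$ records of a function $g:\{0,1\}^n\to\{0,1\}$, then $u_gu_h\in L_n$ exactly when $g=h$. Comparing runs as in Proposition 3 gives $\mathrm{nfa}(L_n)\ge2^{2^n}$. A DFA that keeps the partial function seen so far, the current record, and the position has $3^{2^n}2^{O(n)}$ states.

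**Theorem 9** (Four-layer recognition). *For every $n\ge1$, a transformer of depth $4$, width and precision $O(n)$, and description length $O(n^3)$ recognizes $L_n$. It is constructible in time polynomial in $n$ and works for either quantizer, with softmax or average-hard attention. On inputs of length $N$, nothing is clipped.*

*Proof.* Choose $K$ and $Q$ as in Section 4, and let $A:=K^{12}$. Write $a_0:=\mathrm{BOS}$ and embed symbols as one-hot vectors, padded with zeros. Each context goes into unused coordinates unless we say otherwise. Every stored number is nonnegative, so one ReLU unit carries it through a feed-forward map. Three units test whether an integer $t$ is zero:

$$\mathbb 1\{t=0\}=\mathrm{ReLU}(t+1)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-1).\tag{4}$$

Layer 1 will store $x_i$ on every input, and Layers 2 and 3 leave it unchanged. By Lemma 6, it suffices to produce, on inputs of length $N$, penalties that all vanish exactly when the input is in $L_n$.

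**Layer 1: format.** Let $\kappa_i$ count the symbols $\#$ up to and including position $i$, and define the *offset* $\rho_i:=i-(n+3)\kappa_i$. Zero scores and the values

$$Q\big(\mathbb 1\{a_j=\mathrm{BOS}\},\ \mathbb 1\{a_j=\#\},\ \mathbb 1\{a_j\ne\mathrm{BOS}\}\big)$$

give the context $(x_i,\ \kappa_ix_i,\ ix_i)$, which we store. Let

$$G:=\big(\{0,1\}\times[n+1]\big)\cup\{(@,n+2),\ (\#,0),\ (\mathrm{BOS},0)\}.$$

For $(a,u)\in G$, the integer $2x_i(\rho_i-u)+\mathbb 1\{a_i\ne a\}$ is an affine function of $\mathbf h_i+\mathbf c_i$. By parity, and because $x_i>0$, it vanishes exactly when $(a_i,\rho_i)=(a,u)$. Using (4), the feed-forward map stores

$$E_i(a,u):=\mathbb 1\{(a_i,\rho_i)=(a,u)\},\qquad \pi_i:=1-\sum_{(a,u)\in G}E_i(a,u)\in\{0,1\}.$$

The offset starts at $0$, falls by $n+2$ at $\#$, and rises by $1$ at any other letter. To stay in $G$, the next letter must therefore be a bit after offsets $0,\dots,n$, the letter $@$ after offset $n+1$, and $\#$ after offset $n+2$. So all $\pi_i$ vanish exactly when the input is a concatenation of $2^{n+1}$ records.

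**Layer 2: records.** The query $(x_i,-\kappa_ix_i)$ and key $(\kappa_jx_j,x_j)$ give the score $x_ix_j(\kappa_j-\kappa_i)$. Since $\kappa_j\le\kappa_i$ and $x_ix_j\ge K^8>Q$, row $i$ selects the positions $j\le i$ with $\kappa_j=\kappa_i$. For $a\in\{0,1\}$ and $u\in[n+1]$, use the value $QE_j(a,u)$ and apply (4) to its context. This yields

$$F_i(a,u):=\mathbb 1\{\text{some }j\le i\text{ has }\kappa_j=\kappa_i,\ \rho_j=u,\ a_j=a\}.$$

The pair $(\kappa_j,\rho_j)$ determines $j$, so $F_i(0,u)+F_i(1,u)\le1$. Also $F_0=0$. On a concatenation of records, $F_i$ lists the bits read since the most recent $\#$ or BOS.

**Layer 3: conflicts.** Put

$$m_{ij}:=\sum_{a\in\{0,1\}}\Big(F_i(1-a,1)F_j(a,1)+\sum_{u=2}^{n+1}F_i(a,u)F_j(a,u)\Big).$$

Each offset $u\in[n+1]$ contributes $0$ or $1$, so $m_{ij}\le n+1$. On a concatenation of records, equality holds exactly when $F_i$ and $F_j$ list all the bits of two conflicting records.

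The score $Q\big(m_{ij}-(n+1)\mathbb 1\{a_j\ne\mathrm{BOS}\}\big)$ is a dot product of dimension $2n+3$. It selects BOS together with the positions $j\le i$ for which $m_{ij}=n+1$. Place the value $Q\,\mathbb 1\{a_j\ne\mathrm{BOS}\}$ in the penalty coordinate, and let the feed-forward map copy its input. By Lemma 5, the penalty at $i$ grows by a nonnegative integer, which is positive exactly when such a $j$ exists. All penalties now vanish exactly when the input is in $L_n$. Lemma 6 supplies Layer 4.

**Ranges and size.** On inputs of length $N$, no score is positive, so no exponential exceeds $1$. We have $x_i\le Q$, and each of $i$, $\kappa_i$, and $n+3$ is less than $K$. Hence the scores in Layer 2 have magnitude at most $KQ^2<A$, and every other rounded quantity has magnitude at most $K^3Q<A$. The width is $O(n)$ and the precision is $17\log K+1=O(n)$. The explicit weights above therefore take $O(n^3)$ bits and can be written down in polynomial time. ■

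## 7 RELATED WORK AND CONCLUSION

**Succinctness.** The softmax separation is due to Anonymous (2026), following Bergsträßer et al. (2026). From the former we take the model, the plan of forcing an automaton to remember an exponentially long prefix, and the use of underflow for exact selection. Section 6 also follows that paper in addressing records by their number of preceding $\#$ symbols, gathering bits into separate coordinates, and detecting conflicts by a dot product. The simplification comes from the window head and from testing the length through $x_i$ alone. We do not reprove that paper's further results on C-RASP$_+$, decision problems, or rounding after each operation. In particular, Theorem 4 uses the model's exact denominator as well as its clipping of scores.

**Lower bounds.** Proposition 3 applies the extended fooling-set method of Birget (1992). That exact counting in a sliding window needs linear memory is standard in streaming (Datar et al., 2002). Bhattamishra et al. (2024) separate small transformers with positional embeddings from recurrent models using index lookup and string equality.

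**Attention techniques.** Recovering $1/(i+1)$ by uniform attention with a BOS marker is a known device (Kazemnejad et al., 2023). Yang & Chiang (2024) compute with counts that share this factor, and Merrill & Sabharwal (2024) compare such counts across positions using layer normalization. Li et al. (2024) use underflow and clipping to obtain exact attention patterns. Li & Cotterell (2026) study window masks built into the architecture, whereas Lemma 7 imitates such a mask only up to position $N$.

**Conclusion.** One head finds the position, a second counts over a window, and a third collects the violations. These three heads take $O(n)$ bits to describe, while every equivalent automaton needs at least $2^{2^n}$ states.
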